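# Global convergence of calibrated Baum–Welch estimation for a hidden two-state component under mixed observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation for a system in which an observed component $U_1$ sets the failure probability of a hidden component $U_2$. Component $U_2$ is either working or failed, failure is absorbing, and records have a fixed length. We prove that, at each parameter value, the population E-step for a known sensor is exactly the E-step of an interval-censoring experiment, however noisy the sensor is. Consequently, the population likelihood has no spurious stationary point in any smooth lifetime model with positive, log-concave interval probabilities.

For the two-component system with interior parameters and an informative sensor, we then analyse the Baum–Welch algorithm with the observation matrix held at or near its true value. With probability tending to one, it converges to the maximum likelihood estimator from every interior starting point. A clipped version needs polynomially many trajectories and iterations. An unknown sensor can be calibrated from the first three signals, which leads to the joint maximum likelihood estimator. Global convergence can fail with three hidden states. For general covariate schedules, it can also fail when the sensor is updated from the start.

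**Keywords:** Maintenance; Mixed observability; Baum–Welch algorithm; Global convergence; Interval censoring

## 1. Introduction

Many industrial components fail silently, at a rate that depends on the condition of a monitored neighbour. A worn bearing, for example, makes a gear more likely to crack, and the crack shows only in noisy vibration signals. A maintenance policy for such a system needs the failure probability of the hidden component in each state of the observed one. These probabilities must be learned from records in which no failure time is ever seen.

Zhang, Castro and Gamiz (2026) model this situation as unidirectional positive degradation dependence with mixed observability. They estimate the parameters by a Baum–Welch algorithm with multiple sample paths and then solve the maintenance problem. In their experiment, 30 random initializations give nearly the same estimates. They do not prove that the algorithm finds the maximum likelihood estimator (MLE), or that this estimator is consistent.

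Such a guarantee faces three difficulties. First, the likelihood is not concave, and the standard quantitative theory of the Baum–Welch algorithm is local. Second, that theory uses a mixing hidden chain and sufficiently separated signals, whereas failure is absorbing and sensors may be weak. Third, the observed component ties the parameters together along arbitrary paths, so an error in one failure probability can mask an error in another.

We resolve these difficulties for a calibrated sensor and a hidden component with two states, the number used in all the experiments of Zhang et al. Under Assumptions 1 and 2 below, our contributions are as follows.

- We show that noisy monitoring and a suitable interval-censoring experiment have the same population E-step and the same Fisher information (Theorem 4.1).
- We deduce that a known sensor creates no spurious stationary point in a broad class of lifetime models. The class includes additive hazards with time-varying covariates and proportional hazards with fixed covariates (Theorem 4.2).
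- We prove global convergence of the sample Baum–Welch iteration with a fixed, calibrated sensor, and polynomial bounds for its clipped version (Theorems 5.1 and 5.2). A calibration step extends this to the joint MLE with an unknown sensor (Theorem 5.3).
- We show that global convergence can fail if either the two-state restriction or the calibration step is removed (Theorem 6.1).

Section 2 reviews related work and Section 3 defines the model. Section 4 establishes the structure of the likelihood, and Section 5 applies it to estimation. Section 6 gives the counterexamples, and Section 7 concludes.

## 2. Literature review

### 2.1 Convergence of the Baum–Welch algorithm

The algorithm of Baum et al. (1970) is an instance of EM (Dempster et al., 1977), whose classical theory concerns convergence to stationary points (Wu, 1983). The closest quantitative work is that of Yang et al. (2017). They prove geometric convergence inside a basin of attraction for mixing hidden Markov models (HMMs), and verify their conditions for separated Gaussian signals. Zhao and Poupart (2014) report numerical evidence against bad local optima in a symmetric two-state chain with a known sensor.

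Global results are known for balanced mixtures of two Gaussians (Xu et al., 2016; Daskalakis et al., 2017) and of two linear regressions (Kwon et al., 2019). They fail for three Gaussians (Jin et al., 2016). Our model is a mixture over all possible failure times, with covariate-dependent weights and no symmetry.

Moment methods avoid likelihood maximization (Hsu et al., 2012). Kontorovich et al. (2013) estimate the sensor before the transitions, and we borrow this idea in Section 5.3. Mattila et al. (2017) combine moments with a Newton step for known sensors. Those results do not describe EM started from arbitrary transition probabilities.

### 2.2 Lifetime estimation with incomplete information

HMMs are widely used in reliability (Gámiz et al., 2023). Closely related likelihoods describe diseases detected by error-prone tests (Meier et al., 2003; Gu et al., 2015), where they are maximized numerically.

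With perfect inspections, the failure time is interval-censored (Turnbull, 1976), a case of coarsening at random (Heitjan and Rubin, 1991). Many interval-censored regression likelihoods are concave (Pratt, 1981; Burridge, 1981). Noise destroys this concavity. We show that the absence of spurious stationary points nevertheless survives. We know of no earlier version of the identity that yields this.

## 3. Model formulation

### 3.1 System description

We use the following notation.

- Component $U_1$ has $d$ states. A record covers $n$ periods, and $J_t$ is the state of $U_1$ at the start of period $t$. The path $J=(J_1,\dots,J_n)$ is drawn first, from an arbitrary law. This covers the Markov chain of Zhang et al., and any replacement rule for $U_1$ that ignores $U_2$ and its signals.
- Component $U_2$ starts in the working state $0$. Given $J$, its transition matrix in a period with $J_t=j$ is
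$$P^{(j)}=\begin{pmatrix}1-h_j&h_j\\0&1\end{pmatrix}.$$
Its failure period is $\tau\in\{1,\dots,n+1\}$, where $n+1$ means survival. Its reliability function is $R_t=\prod_{s\le t}(1-h_{J_s})$. We put $\lambda_j=-\log(1-h_j)$.
- The signals $Z_1,\dots,Z_n\in\{0,\dots,M\}$ are independent given $(J,\tau)$. The observation matrix $B$ has rows $b_0,b_1$, so their conditional law is
$$p_\tau(z)=\prod_{t<\tau}b_0(z_t)\prod_{t\ge\tau}b_1(z_t).$$

A star marks true values. We assume the following throughout.

**Assumption 1.** Each state $j$ occurs in $J$ with positive probability, and $0<h_j^*<1$.

**Assumption 2.** The entries of $B^*$ are positive, and $b_0^*\ne b_1^*$.

Let $\Delta>0$ be the total variation distance between $b_0^*$ and $b_1^*$. Let
$$\kappa=\min_j\Pr(J_t=j\text{ and }\tau\ge t\text{ for some }t\le n)>0 .$$
The symbol $\|\cdot\|$ denotes the maximum norm.

### 3.2 Formulation of the estimation problem

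We observe $T$ independent copies of $(J,Z)$. Let $\ell_T$ be the average log-likelihood of $Z$ given $J$, and let $\ell$ be its expectation. The E-step computes the sample averages
$$F_j=\operatorname{avg}\sum_{t:J_t=j}\Pr\nolimits_{h,B}(\tau=t\mid J,Z),\qquad N_j=\operatorname{avg}\sum_{t:J_t=j}\Pr\nolimits_{h,B}(\tau\ge t\mid J,Z).$$
The Baum–Welch update of the transition probabilities is
$$h_j^+=F_j/N_j. \tag{1}$$
The *full* algorithm also updates $B$. The *population* algorithm replaces averages by expectations.

Update (1) maximizes
$$\Phi(h'\mid h)=\sum_j\big[F_j\log h'_j+(N_j-F_j)\log(1-h'_j)\big].$$
We have $\sum_jF_j\le1$ and $\sum_jN_j\le n$. For fixed $B$, the standard EM relations are
$$\ell_T(h')-\ell_T(h)\ge\Phi(h'\mid h)-\Phi(h\mid h),\qquad \nabla\ell_T(h)=\nabla_{h'}\Phi(h'\mid h)\big|_{h'=h}. \tag{2}$$
In particular, with $\partial_j=\partial/\partial h_j$,
$$h_j^+=h_j+h_j(1-h_j)\,\partial_j\ell_T(h)/N_j. \tag{3}$$

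## 4. Main structural properties

In this section $B=B^*$. We first prove a sign property, then derive the interval representation, and finally apply both to the likelihood.

### 4.1 Preliminaries

Let $w$ be any probability vector on $\{1,\dots,n+1\}$. Put $R_t=\sum_{\tau>t}w_\tau$ and $p=\sum_\tau w_\tau p_\tau$, and define
$$\langle f,g\rangle=\sum_z\frac{f(z)g(z)}{p(z)} .$$
Set $p_0=p_{n+2}=0$ and $D_t=p_{t+1}-p_t$ for $0\le t\le n+1$. Then
$$\sum_{t=0}^{n+1}D_t=0,\qquad p_\tau=\sum_{t<\tau}D_t,\qquad p=\sum_{t=0}^nR_tD_t. \tag{4}$$
With $\varphi=b_0-b_1$, we have
$$D_t(z)=\varphi(z_t)\prod_{s<t}b_0(z_s)\prod_{s>t}b_1(z_s),\qquad 1\le t\le n. \tag{5}$$

**Lemma 4.1.** For $0\le t<u\le n+1$, we have $\langle D_t,D_u\rangle\le0$. Equality holds if $1\le t<u\le n$ and $R_u=0$.

*Proof.* Suppose first that $1\le t<u\le n$. Fix all signals except $z_t$ and $z_u$, and put
$$x=b_1(z_t)/b_0(z_t),\qquad y=b_0(z_u)/b_1(z_u).$$
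Grouping the terms with $\tau\le t$, $t<\tau\le u$ and $\tau>u$ gives
$$p(z)=b_0(z_t)b_1(z_u)(a_1x+a_2+a_3y).$$
The coefficients $a_i\ge0$ depend only on the fixed signals and are not all zero. By (5), $D_tD_u/p$ is a positive constant times
$$\varphi(z_t)\varphi(z_u)f(x,y),\qquad f(x,y)=\frac1{a_1x+a_2+a_3y}.$$

Since $\varphi$ sums to zero, the sum over $z_t,z_u$ is unchanged if we replace $f(x,y)$ by
$$f(x,y)-f(1,y)-f(x,1)+f(1,1).$$
As $f_{xy}=2a_1a_3f^3\ge0$, this difference is zero or has the sign of $(x-1)(y-1)$. The product $\varphi(z_t)\varphi(z_u)$ has the sign of $(1-x)(y-1)$. Every term is therefore nonpositive. If $R_u=0$, then $a_3=0$ and every term vanishes.

For $t=0$ and $u\le n$, fix all signals except $z_u$. The summand is a positive multiple of $\varphi(z_u)/(a+a'y)$ with $a,a'\ge0$. Subtracting $\varphi(z_u)/(a+a')$ leaves the sum unchanged and makes every term nonpositive.

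For $t\ge1$ and $u=n+1$, the same argument applies to $-\varphi(z_t)/(ax+a')$. Finally, $\langle D_0,D_{n+1}\rangle=-\langle p_1,p_{n+1}\rangle<0$. ∎

Lemma 4.1 says that the Gram matrix of the $D_t$ is a graph Laplacian. We use this through the following identity, valid for every symmetric matrix $G$:
$$\sum_{t,u}G_{tu}f_tg_u=\sum_tf_tg_t\sum_uG_{tu}-\sum_{t<u}G_{tu}(f_t-f_u)(g_t-g_u). \tag{6}$$

### 4.2 Noisy monitoring as interval censoring

Below, $I$ ranges over the nonempty intervals of $\{1,\dots,n+1\}$. An *interval-censoring scheme* is a family $\omega_I\ge0$ with $\sum_{I\ni\tau}\omega_I=1$ for every $\tau$. Given $\tau$, the scheme reports an interval $I\ni\tau$ with probability $\omega_I$.

**Theorem 4.1.** For every $w$ there are numbers $c_I\ge0$ such that
$$\langle p_\tau,p_\sigma\rangle=\sum_{I\ni\tau,\sigma}c_I\qquad\text{for all }\tau,\sigma. \tag{7}$$
The numbers $\omega_I=c_Iw(I)$ form an interval-censoring scheme.

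If $w$ is positive, this scheme has the same Fisher information at $w$ as the sensor. It also has the same population E-step: for every true law $w^*$, with $p^*=\sum_\tau w^*_\tau p_\tau$,
$$\sum_zp^*(z)\frac{w_\sigma p_\sigma(z)}{p(z)}=\sum_I\omega_Iw^*(I)\frac{w_\sigma\mathbf 1\{\sigma\in I\}}{w(I)} . \tag{8}$$

*Proof.* For $I=\{t+1,\dots,u\}$, put $c_I=-\langle D_t,D_u\rangle\ge0$. By (4), the Gram matrix of $D_0,\dots,D_{n+1}$ has zero row sums. Applying (6) with $f_t=\mathbf 1\{t<\tau\}$ and $g_t=\mathbf 1\{t<\sigma\}$ gives (7).

Multiply (7) by $w_\sigma$ and sum over $\sigma$. This gives $\sum_{I\ni\tau}\omega_I=\langle p_\tau,p\rangle=1$.

For a perturbation $\dot w$ of $w$, the Fisher information of the sensor is
$$\Big\langle\sum_\tau\dot w_\tau p_\tau,\sum_\tau\dot w_\tau p_\tau\Big\rangle=\sum_Ic_I\dot w(I)^2=\sum_I\omega_I\frac{\dot w(I)^2}{w(I)},$$
which is that of the scheme. Finally, multiplying (7) by $w^*_\tau w_\sigma$ and summing over $\tau$ gives (8). ∎

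The scheme depends on the current law $w$ but not on the true law. Thus each population E-step is an interval-censored E-step, under a scheme that changes between iterations.

### 4.3 Likelihood properties

**Theorem 4.2.** Let $x$ be a covariate with finite support. Let $w_{\theta,x}$ be a model for the law of $\tau$, indexed by an open convex set containing the true value $\theta^*$. Suppose that each $w_{\theta,x}(I)$ is positive, differentiable and log-concave in $\theta$. Then the population log-likelihood of the signals satisfies
$$\nabla\ell(\theta)\cdot(\theta^*-\theta)>0$$
unless $w_{\theta,x}=w_{\theta^*,x}$ for all $x$. In particular, every stationary point is a global maximizer.

*Proof.* Fix $x$, and write $w=w_{\theta,x}$ and $w^*=w_{\theta^*,x}$. Let a dot denote the derivative in the direction $\theta^*-\theta$. By (7) and log-concavity, the contribution of $x$ to the derivative of $\ell$ is
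$$\langle p^*,\dot p\rangle=\sum_I\omega_Iw^*(I)\frac{\dot w(I)}{w(I)}\ge\sum_I\omega_Iw^*(I)\log\frac{w^*(I)}{w(I)} .$$
The right side is the Kullback–Leibler divergence between the probability vectors $(\omega_Iw^*(I))_I$ and $(\omega_Iw(I))_I$, so it is nonnegative. If it vanishes, then
$$\langle p^*-p,p^*-p\rangle=\sum_Ic_I\big(w^*(I)-w(I)\big)^2=0 .$$
The law of $Z_t$ is $b_1+R_t\varphi$, so $p=p^*$ implies $w=w^*$. ∎

Two standard families satisfy the hypothesis.

- **Additive hazards.** Here $R_t=\exp(-\sum_{s\le t}\theta\cdot x_s)$, with $\theta>0$ and nonzero vectors $x_s\ge0$. Log-concavity follows because $\log(1-e^{-a})$ is concave. The model of Section 3 is a special case with $\theta=\lambda$.
- **Transformation models.** Here $R_t=1-F(\alpha_t+\beta\cdot x)$, with $\alpha_1<\dots<\alpha_n$, and $F$ has a positive log-concave density. For such $F$, the functions $F(a)$, $1-F(a)$ and $F(b)-F(a)$, $a<b$, are log-concave (Pratt, 1981). This covers proportional hazards, proportional odds, and Weibull and lognormal regression.

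We now return to the model of Section 3, where the inequality can be made quantitative.

**Lemma 4.2.** For all $h\in[0,1]^d$,
$$\ell(h^*)-\ell(h)\ge\tfrac12\Delta^2\kappa^2\|h-h^*\|^2. \tag{9}$$
For $0<\varepsilon\le\frac12$ and all $h\in[0,1-\varepsilon]^d$,
$$\nabla_\lambda\ell\cdot(\lambda^*-\lambda)\ge\tfrac1{21}\Delta^2\kappa^2\varepsilon^2\|h-h^*\|^2. \tag{10}$$

*Proof.* For each path $J$, put $\varrho=\max_t|R^*_t-R_t|$. If $t$ is the first period with $J_t=j$, then
$$R^*_{t-1}(h_j-h^*_j)=(R^*_t-R_t)-(1-h_j)(R^*_{t-1}-R_{t-1}).$$
Taking absolute values and expectations gives
$$\kappa\|h-h^*\|\le2\,\mathbb E\varrho. \tag{11}$$
The marginals of the signals show that the total variation distance between $p^*$ and $p$ is at least $\Delta\varrho$. Pinsker's inequality, Jensen's inequality and (11) now give (9).

For (10), fix $J$ and put $V_t=\log(R^*_t/R_t)$. For sequences with $f_0=g_0=0$, define
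$$\mathcal E(f,g)=\Big\langle\sum_{t=0}^nR_tf_tD_t,\ \sum_{t=0}^nR_tg_tD_t\Big\rangle .$$
Row $t\ge1$ of the matrix $(R_tR_u\langle D_t,D_u\rangle)_{0\le t,u\le n}$ sums to $R_t\langle D_t,p\rangle=0$. By (6) and Lemma 4.1, $\mathcal E(f,g)$ is therefore a combination of the products $(f_t-f_u)(g_t-g_u)$ with fixed nonnegative coefficients.

In the direction $\lambda^*-\lambda$ we have $\dot R_t=R_tV_t$. Also $R^*_t-R_t=R_t(e^{V_t}-1)$. Since $\langle p,\dot p\rangle=0$, the contribution of $J$ to the left side of (10) is
$$\langle p^*-p,\dot p\rangle=\mathcal E(e^V-1,V).$$
We now use the usual contraction argument for Dirichlet forms. Let $\psi$ be truncation to $[-1,1]$. Then $(e^a-e^b)(a-b)\ge e^{-1}(\psi(a)-\psi(b))^2$, so
$$\mathcal E(e^V-1,V)\ge e^{-1}\langle H,H\rangle,\qquad H=\sum_{t=1}^nR_t\psi(V_t)D_t .$$

By (5), the $t$-th marginal of $H$ is $R_t\psi(V_t)\varphi$. Sum $H$ against $\mathbf 1\{\varphi(z_t)>0\}-\frac12$ and apply the Cauchy–Schwarz inequality. This gives
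$$\langle H,H\rangle\ge4\Delta^2m^2,\qquad m=\max_tR_t|\psi(V_t)| .$$

It remains to compare $m$ with $\varrho$. If $V_t\le1$, then $|R^*_t-R_t|\le(e-1)m$. If $V_t>1$, let $s\le t$ be the first period with $V_s>1$. Then
$$m\ge R_s\ge\varepsilon R_{s-1}\ge\frac\varepsilon eR^*_{s-1}\ge\frac\varepsilon e|R^*_t-R_t| .$$
Hence $m\ge\varepsilon\varrho/e$, and the contribution of $J$ is at least $4e^{-3}\Delta^2\varepsilon^2\varrho^2$. Taking expectations and using (11) and $e^3<21$ proves (10). ∎

The next lemma shows that the likelihood pushes failure probabilities away from one.

**Lemma 4.3.** Let $h\in[0,1]^d$ with $h_j=1$. Suppose that some path of positive probability has $J_t=j$ and $R_{t-1}>0$ for some $t$. Then $\partial_j\ell(h)<0$.

*Proof.* The contribution of a path to $\partial_j\ell$ is $\sum_{t=1}^n(\partial_jR_t)\langle p^*-p,D_t\rangle$. Here $\partial_jR_t\le0$, and $\partial_jR_t\ne0$ only if $R_t=0$. For such $t$, Lemma 4.1 gives $\langle D_s,D_t\rangle=0$ for every other $s\in\{1,\dots,n\}$. Thus
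$$\langle p^*-p,D_t\rangle=R^*_t\langle D_t,D_t\rangle>0 .$$
All contributions are nonpositive. On the path in the hypothesis, $\partial_jR_t=-R_{t-1}<0$. ∎

## 5. Parameter estimation

### 5.1 Global convergence with multiple sample paths

We use the following theorem of Absil et al. (2005). Let $f$ be real-analytic on $\mathbb R^d$, and let $|\cdot|$ be the Euclidean norm. Suppose that a bounded sequence satisfies, for some $a>0$ and all large $k$,
$$f(y_{k+1})-f(y_k)\ge a\,|\nabla f(y_k)|\,|y_{k+1}-y_k|,$$
and that $f(y_{k+1})=f(y_k)$ implies $y_{k+1}=y_k$. Then the sequence converges.

**Theorem 5.1.** There are a neighbourhood $\mathcal B$ of $B^*$ and a constant $C$, depending on the model, for which the following holds with probability at least $1-Ce^{-T/C}$. For every fixed observation matrix $B\in\mathcal B$, the likelihood $\ell_T$ has a unique maximizer $\hat h$ on $[0,1]^d$, and iteration (1) converges to $\hat h$ from every starting point in $(0,1)^d$.

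*Proof.* Let $\nu$ and $\nu^*$ be the empirical and true laws of $(J,Z)$, viewed on the finite support of $\nu^*$. For positive $B$, the function $\ell_T$ is analytic in $h$ near the closed cube. It and its derivatives are jointly continuous in $(h,\nu,B)$.

By Hoeffding's inequality, it suffices to prove the assertion for all $(\nu,B)$ in a neighbourhood of $(\nu^*,B^*)$. We shrink this neighbourhood finitely many times, independently of the starting point.

We may assume that $\nu\ge\nu^*/2$ and that $p_\tau(z)/p_\sigma(z)\le\Gamma$ for a constant $\Gamma$. Posterior probabilities of $\tau$ are then within a factor $\Gamma$ of prior probabilities. Put $N_j^0=\operatorname{avg}\sum_{t:J_t=j}R_{t-1}$. The quantities $N_j$, $F_j$ and $N_j-F_j$ are within a factor $\Gamma$ of $N_j^0$, $h_jN_j^0$ and $(1-h_j)N_j^0$, respectively. Therefore
$$h_j^+/h_j\ \text{ and }\ (1-h_j^+)/(1-h_j)\ \text{ lie in }[\Gamma^{-2},\Gamma^2]. \tag{12}$$

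*Step 1: the iterates leave the faces $h_j=1$.* Order the states by the earliest period in which they can occur. Each state $j$ can then be reached through earlier states only. Suppose inductively that, for a uniform $\varepsilon>0$, the iterates eventually satisfy $h_i\le1-\varepsilon$ for all earlier states $i$.

Lemma 4.3 gives $\partial_j\ell<0$ on the compact set where these bounds hold and $h_j=1$. After shrinking the neighbourhood, there is thus $\varepsilon'\in(0,\frac12)$ such that $\partial_j\ell_T\le-\varepsilon'$ whenever these bounds hold and $h_j\ge1-\varepsilon'$. In that region, (3) multiplies $1-h_j$ by at least $1+\varepsilon'/(2n)$. Hence $1-h_j$ exceeds $\varepsilon'$ at some time, and by (12) it never again falls below $\varepsilon'/\Gamma^2$.

By induction, every orbit eventually stays in $\mathcal K=[0,1-\varepsilon]^d$ for a uniform $\varepsilon>0$. We take $\varepsilon\le\frac12$ so small that $h^*$ is interior to $\mathcal K$.

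*Step 2: there is one critical point.* Call $h\in\mathcal K$ critical if $\partial_j\ell_T=0$ whenever $h_j>0$, and $\partial_j\ell_T\le0$ whenever $h_j=0$. A critical point satisfies $\nabla_\lambda\ell_T\cdot(\lambda^*-\lambda)\le0$.

By (9), the Hessian of $\ell$ at $h^*$ is negative definite. So $\ell_T$ is strictly concave on a fixed open ball around $h^*$ inside $\mathcal K$. After shrinking the neighbourhood, (10) places every critical point in this ball, and (9) does the same for every maximizer over the cube. There is therefore exactly one critical point, and it is the unique maximizer $\hat h$.

*Step 3: the orbit converges.* Write $h_j=\sin^2y_j$ with $y_j\in[0,\pi/2]$. Then $f(y)=\ell_T(h)$ is analytic on $\mathbb R^d$. On $\mathcal K$ we have $N_j\ge n_0$ for some $n_0>0$. By (2) and the Hellinger lower bound on the Bernoulli divergence,
$$f(y^+)-f(y)\ge\sum_jN_j\,\mathrm{KL}(h_j^+\,\Vert\,h_j)\ge2n_0\sum_j\big(1-\cos(y_j^+-y_j)\big)\ge\frac{n_0}2|y^+-y|^2 .$$
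Next, $h_j^+-h_j=\sin(y_j^+-y_j)\sin(y_j^++y_j)$, and (12) gives $\sin(y_j^++y_j)\le2\Gamma\sqrt{h_j(1-h_j)}$. By (3),
$$\Big|\frac{\partial f}{\partial y_j}\Big|=\frac{2N_j|h_j^+-h_j|}{\sqrt{h_j(1-h_j)}}\le4n\Gamma\,|y_j^+-y_j| .$$
The theorem of Absil et al. applies, so the orbit has a limit $h^\infty\in\mathcal K$.

If $h_j^\infty>0$, then (3) gives $\partial_j\ell_T(h^\infty)=0$. If $h_j^\infty=0$ and $\partial_j\ell_T(h^\infty)>0$, then the positive sequence $h_j$ would eventually increase, which is impossible. Thus $h^\infty$ is critical and equals $\hat h$. ∎

### 5.2 Polynomial bounds

The constant in Theorem 5.1 is not explicit. For explicit bounds, suppose that $h^*\in\mathcal H=[\varepsilon,1-\varepsilon]^d$, and clip each coordinate of (1) to $[\varepsilon,1-\varepsilon]$. A coordinate with $N_j=0$ is left unchanged. This is the exact M-step on $\mathcal H$. Put
$$\mu=\Delta^2\kappa^2\varepsilon^4/21,\qquad A=n+1/\varepsilon,\qquad \zeta=\max_{i,z}\big|\log\big(B(i,z)/B^*(i,z)\big)\big| .$$

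**Theorem 5.2.** With probability at least $1-\delta$, the following holds for every fixed $B$ with $\zeta\le1/(2n)$, every starting point in $\mathcal H$ and every $k$. The $k$-th clipped iterate satisfies
$$\|h^{(k)}-h^*\|\le\frac1{\varepsilon\sqrt\mu}\max\Big\{\Big(1-\frac{\mu^2\varepsilon^4}8\Big)^{k/2}\log\frac1\varepsilon,\ \frac{2\eta}\mu\Big\},$$
where
$$\eta=4An\zeta+\frac A{\sqrt T}\Big(4+\sqrt{2d\log(4A^2\sqrt T)+2\log(1/\delta)}\Big).$$

*Proof.* We work in the coordinates $\lambda$, and $\ell$ is evaluated at $B^*$. We first show that, with the stated probability,
$$\sup_{\mathcal H}\|\nabla\ell_T-\nabla\ell\|_1\le\eta. \tag{13}$$
The score of one trajectory is the posterior mean of the complete-data score, whose $1$-norm is at most $A$. Its Hessian is the posterior mean of the complete-data Hessian plus the posterior covariance of that score. Its norm from $\|\cdot\|$ to $\|\cdot\|_1$ is thus at most $\varepsilon^{-2}+A^2\le2A^2$.

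Take a net of radius $1/(A\sqrt T)$ with at most $(2A^2\sqrt T)^d$ points. Hoeffding's inequality at each point, for each of the $2^d$ sign vectors, gives (13) for $B=B^*$. Replacing $B^*$ by $B$ multiplies posterior probabilities by a factor in $[e^{-2n\zeta},e^{2n\zeta}]$. This changes each score by at most $4An\zeta$, which proves (13).

Put $v=\|\lambda-\lambda^*\|$, so that $\varepsilon v\le\|h-h^*\|\le v$. Since $\sum_jF_j\le1$, the second derivative of $\Phi$ along the segment joining $\lambda$ and $\lambda^*$ is at least $-v^2/\varepsilon^2$. Lemma 4.2 and the population version of (2) at $h^*$ give
$$\nabla\ell\cdot(\lambda^*-\lambda)\ge\mu v^2,\qquad 2\mu v^2\le\ell(h^*)-\ell(h)\le\frac{v^2}{2\varepsilon^2}.$$

Let $g=\ell_T(h^*)-\ell_T(h)$ and $r=2\eta/\mu$. By (13), we always have $g\le\max(v,r)^2/\varepsilon^2$. If $v\ge r$, we also have
$$g\ge\mu v^2,\qquad \nabla\ell_T\cdot(\lambda^*-\lambda)\ge\mu v^2/2 .$$
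In that case, compare the M-step with the point $\lambda+s(\lambda^*-\lambda)$, where $s=\mu\varepsilon^2/2$. By (2), the likelihood increases by at least
$$\frac{s\mu v^2}2-\frac{s^2v^2}{2\varepsilon^2}=\frac{\mu^2\varepsilon^2v^2}8\ge\frac{\mu^2\varepsilon^4}8\,g .$$
Since $g$ never increases, induction gives
$$g_k\le\varepsilon^{-2}\max\big\{(1-\mu^2\varepsilon^4/8)^kv_0^2,\ r^2\big\}.$$
Finally, either $v_k<r$ or $v_k^2\le g_k/\mu$, and $v_0\le\log(1/\varepsilon)$. ∎

With the true sensor, the number of trajectories needed is therefore polynomial in $n,d,1/\varepsilon,1/\Delta,1/\kappa$, $\log(1/\delta)$ and the inverse accuracy. The number of iterations is polynomial in $1/\varepsilon,1/\Delta,1/\kappa$ and logarithmic in the inverse accuracy.

### 5.3 An unknown sensor

Let $n\ge3$. Let the vector $m_t$ be the law of $Z_t$, and put $\chi_u=\Pr(Z_1=Z_u)-m_1\cdot m_u$.

**Lemma 5.1.** The true parameter satisfies $\chi_2>\chi_3$. Every parameter with $\chi_2>\chi_3$ satisfies
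$$b_1=\frac{\chi_2m_3-\chi_3m_2}{\chi_2-\chi_3},\qquad b_0=m_1+\chi_2\frac{m_2-b_1}{|m_2-b_1|^2}. \tag{14}$$

*Proof.* Put $\bar R_t=\Pr(\tau>t)$. Then $m_t=b_1+\bar R_t\varphi$. For $u>1$, conditional independence gives
$$\chi_u=\operatorname{Cov}\big(\mathbf 1\{\tau>1\},\mathbf 1\{\tau>u\}\big)|\varphi|^2=\bar R_u(1-\bar R_1)|\varphi|^2 .$$
Both assertions follow by substitution. ∎

The *calibrated algorithm* has three stages.

1. Compute $\tilde B$ by inserting empirical frequencies in (14).
2. Run (1) with $B=\tilde B$ from any point of $(0,1)^d$.
3. Run the full algorithm from the limit of stage 2, or from any sufficiently late iterate.

**Theorem 5.3.** Let $n\ge3$. The parameter $\theta^*=(h^*,B^*)$ is identifiable and has nonsingular Fisher information $\mathcal I$. For a model-dependent constant $C$, with probability at least $1-Ce^{-T/C}$, the joint MLE $\hat\theta$ is unique and the calibrated algorithm converges to it from every starting point. Moreover, $\hat\theta\to\theta^*$ almost surely, and $\sqrt T(\hat\theta-\theta^*)$ converges in law to $\mathcal N(0,\mathcal I^{-1})$.

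*Proof.* A parameter that produces the true law has $B=B^*$ by (14), and then $h=h^*$ by (9). Suppose a tangent direction leaves the law unchanged to first order. Differentiating (14) shows that it has no $B$-component, and (9) then shows that it is zero. Hence $\mathcal I$ is nonsingular.

As before, it suffices to consider $\nu$ near $\nu^*$. There is a closed ball $\mathcal U$ around $\theta^*$ on which $\ell_T$ is strictly concave. An MLE is at least as close to the empirical conditional laws, in average Kullback–Leibler divergence, as $\theta^*$ is. By compactness and identifiability, all MLEs therefore tend to $\theta^*$ as $\nu\to\nu^*$. So the MLE is unique and is the only stationary point in $\mathcal U$.

The full update is continuous in $(\theta,\nu)$ and fixes $\theta^*$ when $\nu=\nu^*$. It therefore maps a smaller open ball $\mathcal U'$ into $\mathcal U$. Choose $a<\ell(\theta^*)$ with $\ell<a$ on $\mathcal U\setminus\mathcal U'$. For $\nu$ near $\nu^*$, the set
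$$W=\{\theta\in\mathcal U:\ell_T(\theta)\ge a\}$$
lies in $\mathcal U'$ and contains a fixed neighbourhood of $\theta^*$. It is invariant because the likelihood never decreases.

The EM surrogate is strictly concave, so the likelihood increases strictly except at stationary points. Every cluster point of an orbit in $W$ is thus stationary and equals $\hat\theta$.

By Lemma 5.1, Theorem 5.1 and (9), the limit of stage 2 tends to $\theta^*$ as $\nu\to\nu^*$. Hence stage 3 starts in $W$. Finally, the implicit function theorem makes $\hat\theta$ a smooth function of $\nu$. The strong law and the delta method give the last assertions. ∎

This also gives a guarantee for the maintenance problem of Zhang et al. Estimate the transition matrix of $U_1$ by empirical frequencies. Let $\epsilon_T$ be the sum of the largest row errors, in total variation, of that matrix, of the $P^{(j)}$ and of $B$.

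Under any history-dependent policy, the true and fitted systems can be coupled so that they disagree by period $t$ with probability at most $t\epsilon_T$. Suppose one-period costs lie in $[0,\bar c]$ and the discount factor is $\gamma$. By this standard coupling, the policy that is optimal for the fitted system has excess cost at most
$$\frac{2\gamma\bar c\,\epsilon_T}{(1-\gamma)^2}=O_P(T^{-1/2}).$$

## 6. Counterexamples

We now show that the two main restrictions cannot simply be dropped. We use a standard trapping argument.

**Lemma 6.1.** Let $\mathcal U$ be a compact subset of the interior of the parameter set. Suppose that $\ell$ attains its maximum over $\mathcal U$ only in the interior of $\mathcal U$. Then the population algorithm stays in $\mathcal U$ from a nonempty open set of starting points.

*Proof.* The maximizers are stationary, so the update fixes them. By continuity, it maps a neighbourhood of them into $\mathcal U$. For small $a>0$, the set $\{\theta\in\mathcal U:\ell(\theta)>\max_{\mathcal U}\ell-a\}$ is open and lies in that neighbourhood. It is invariant because $\ell$ never decreases. ∎

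Recall that a matrix is $TP_2$ if all its $2\times2$ minors are nonnegative.

**Theorem 6.1.** In each of the following settings, there is a model for which the population algorithm stays bounded away from the maximal likelihood from a nonempty open set of starting points.

(i) Component $U_2$ has three states and an upper triangular $TP_2$ transition matrix. There is no covariate, and the sensor is known, invertible and $TP_2$.

(ii) Component $U_2$ has two states, $U_1$ follows a fixed schedule with two states, and the full algorithm is used. The true parameter and the starting points have $h_0\le h_1$ and a $TP_2$ sensor.

*Proof.* (i) Let $n\ge3$, and let $B_\xi$ have rows proportional to $(1,x,x^2)$ for $x=1,\,1+\xi,\,3$. Consider the $TP_2$ matrices
$$P^*=\begin{pmatrix}0.7&0.25&0.05\\0&0.5&0.5\\0&0&1\end{pmatrix},\qquad P'=\begin{pmatrix}0.5&0.45&0.05\\0&0.7&0.3\\0&0&1\end{pmatrix}.$$

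At $\xi=0$, the law of the signals determines, and is determined by, the probabilities $R_t$ of not being in state 2. For an upper triangular $P$ with diagonal $(s_0,s_1,1)$,
$$R_0=1,\qquad R_1=1-P(0,2),\qquad R_{t+2}=(s_0+s_1)R_{t+1}-s_0s_1R_t .$$
Thus $P^*$ and $P'$ give the same law. For this law, $R_1^2=0.9025$ differs from $R_0R_2=0.79$. The equations for $t=0,1$ therefore determine $s_0+s_1$ and $s_0s_1$, so $P^*$ and $P'$ are the only maximizers.

Take a small closed ball $\mathcal U$ around $P'$. For small $\xi>0$, continuity shows that the maximum over $\mathcal U$ is still attained only in its interior. Now $B_\xi$ is invertible, so the law of the signals determines the law of the hidden path. Hence $P^*$ is the only global maximizer, and Lemma 6.1 applies.

(ii) Use binary signals, and parametrize the model by $(a,c,r_0,r_1)$ through
$$B(1,1)=\tfrac12+\xi a,\qquad B(0,1)=\tfrac12+\xi(a-c),\qquad h_j=1-e^{-r_j/n}.$$
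The true value is $(0,1,1,1)$. Put
$$\Lambda(x)=4\log\frac2{1+e^{-x}}-x .$$
Its derivative lies in $(0,1]$ on $[0,1]$. We can therefore choose a schedule in which exactly $\lfloor n\Lambda(t/n)\rfloor$ of the first $t$ periods have $J_s=1$.

For fixed $n$, uniformly on compact parameter sets,
$$p(z)=2^{-n}\Big(1+2\xi\sum_t(2z_t-1)(a-cR_t)+O(\xi^2)\Big).$$
Consequently,
$$\ell(\theta^*)-\ell(\theta)=2n\xi^2\Psi_n+O(\xi^3),\qquad \Psi_n=\frac1n\sum_{t=1}^n\big(a-cR_t+e^{-t/n}\big)^2 .$$
As $n\to\infty$, $\Psi_n$ converges locally uniformly to
$$\Psi=\int_0^1\big(a-ce^{-r_0x-(r_1-r_0)\Lambda(x)}+e^{-x}\big)^2dx .$$

Put $u=e^{-x}$, $\alpha=2r_0-r_1$ and $\beta=4(r_1-r_0)$. A zero of $\Psi$ satisfies $a+u=c\,2^{-\beta}u^\alpha(1+u)^\beta$ on an interval. If $a>0$, logarithmic differentiation gives
$$\frac1{a+u}=\frac\alpha u+\frac\beta{1+u},$$
so $\alpha=0$ and $a=\beta=1$. Hence $(1,2,\frac14,\frac12)$ is an isolated zero of $\Psi$.

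Take a small closed ball $\mathcal U$ around this zero. Choose $n$ large and then $\xi$ small. Then $\ell$ is larger at the centre of $\mathcal U$ than anywhere on its boundary. By the identifiability in Theorem 5.3, $\mathcal U$ contains no global maximizer. Its points have $c>0$ and $r_0<r_1$, which gives the stated orderings. Lemma 6.1 completes the proof. ∎

## 7. Conclusions

For a hidden two-state component with absorbing failure, a known noisy sensor acts at each parameter value as an interval-censoring scheme. This rules out spurious stationary points of the population likelihood at every noise level. It also gives a calibrated Baum–Welch algorithm that, with high probability, reaches the MLE from arbitrary interior failure probabilities.

Two questions remain open. First, Theorem 6.1(ii) uses a schedule in which $U_1$ is repeatedly restored. It does not decide whether the full algorithm converges from every $TP_2$ start when $U_1$ is an irreversible Markov chain, as in the experiment of Zhang et al. Second, our records have a fixed length. Records that end when the signals trigger a replacement need a separate analysis.
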